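\documentclass{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Real and Complex Approximate Decompositions]{Real Core Problems That Nearly Decompose Only over the Complex Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real total least squares core problem with $g$ components under unitary transformations has at least $g/2$ components under real orthogonal ones. We show that no dimension-free version of this relation survives a tolerance. For every $g\ge2$ and $0<\varepsilon\le1$ we construct a real core problem of spectral norm at most one, with $O((g/\varepsilon)\log(g/\varepsilon))$ rows, that lies within $\varepsilon$ of a complex core problem with $g$ components, while its distance from every real reducible problem exceeds an absolute constant. We then determine how much the tolerance must grow before a real splitting is guaranteed. For $g\ge3$ complex components and $m\ge9g$ rows, the optimal factor has order $m/g$ in the spectral norm and $\sqrt m/g$ in the Frobenius norm, and singular values of multiplicity two already force it. For fixed $g\ge3$, a factor of order $m$ is necessary and sufficient in the spectral norm to recover all $\lceil g/2\rceil$ real components. If only the right-hand side is perturbed and the result is a complete division problem with $k$ blocks of $r$ rows, the optimal spectral factor has order $k^{1/r}$ for every fixed odd $r\ge3$, along an infinite sequence of values of $k$.
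\end{abstract}

\maketitle

\section{Introduction}

Let
\begin{equation}\label{eq:problem}
AX\approx B,\qquad A\in\R^{m\times n},\quad B\in\R^{m\times d},
\end{equation}
be a linear approximation problem with errors in both $A$ and $B$, as in the total least squares (TLS) formulation. Its essential part is the core problem, due to Paige and Strako\v{s}~\cite{PS} for $d=1$ and to Hn\v{e}tynkov\'a, Ple\v{s}inger and Strako\v{s}~\cite{HPS} in general. A core problem can itself be a direct sum of smaller ones, called its components~\cite{HPSima}. Yu and Jing~\cite{YJ} found the components when the singular values of $A$ are simple. Yu, Carpentieri and Jing~\cite{YCJ} removed this restriction, with an exact strategy that returns the finest decomposition under unitary transformations.

The strategy of~\cite{YCJ} works over $\C$ even when the data are real. In exact arithmetic this changes little. By the real structure theory of Maehara and Murota~\cite{MMsvd}, a component that is irreducible over $\R$ has at most two components over $\C$. Thus
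\begin{equation}\label{eq:exact}
g\text{ components over }\C\quad\Longrightarrow\quad\text{at least }\lceil g/2\rceil\text{ components over }\R .
\end{equation}
The floating-point experiment in~\cite[Sec.~5.4]{YCJ} follows this pattern: its ten complex components combine into eight real ones. That paper offers the complex decomposition as a reference for real algorithms, and proposes a real version with error control as the next step. Since the data in \eqref{eq:problem} are inexact, one has to ask what remains of \eqref{eq:exact} when off-diagonal blocks are only required to be small.

We answer this question. Write $C=[B\mid A]$, and let $\delta_g^{\F}(C)$ be the distance in the spectral norm from $C$ to the problems over $\F$ that split into $g$ blocks over $\F$ (Definition~\ref{def:dist}). In particular, $\delta_2^{\R}(C)$ is the distance to real reducibility. There are four results.
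\begin{enumerate}
\item[(i)] For all $g\ge2$ and $0<\varepsilon\le1$ there is a real core problem with $\|C\|\le1$ and $O((g/\varepsilon)\log(g/\varepsilon))$ rows for which
\[
\delta_g^{\C}(C)\le\varepsilon,\qquad \delta_2^{\R}(C)\ge c_0,
\]
where $c_0>0$ is an absolute constant (Theorem~\ref{thm:bounded}).
\item[(ii)] For $g\ge3$ and $m\ge9g$, the best constant $K$ in $\delta_2^{\R}\le K\delta_g^{\C}$ has order $m/g$. In the Frobenius norm it has order $\sqrt m/g$. The extremal examples have singular values of multiplicity at most two (Theorems~\ref{thm:two} and~\ref{thm:first}).
\item[(iii)] For each fixed $g\ge3$, the best constant in $\delta_{\lceil g/2\rceil}^{\R}\le K\delta_g^{\C}$, which is the stable form of \eqref{eq:exact}, has order $m$ (Theorem~\ref{thm:all} and Corollary~\ref{cor:sharp}).
\item[(iv)] Suppose that $A$ is kept fixed and the nearby complex problem is a complete division problem in the sense of~\cite{YCJ}, with $k$ blocks of $r$ rows, so that its $r$ components are mutually equivalent. For every fixed $r\ge2$, a real splitting can still cost a factor of order $k^{1/r}$. For odd $r$ it never costs more (Theorems~\ref{thm:cdlower} and~\ref{thm:cdupper}).
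\end{enumerate}
The lower bounds concern the existence of real decompositions, so they apply to every algorithm, whatever its running time.

The closest earlier results that we know concern almost commuting matrices. The Pfaffian--Bott index of Hastings and Loring~\cite{HL} yields self-dual matrices that are close to commuting matrices but far from commuting self-dual ones; see Loring and S{\o}rensen~\cite[Sec.~1.6]{LS}. Boersema, Loring and Ruiz~\cite{BLR} found $K$-theoretic obstructions for five real symmetric matrices. These results obstruct a complete simultaneous diagonalization. Here every splitting has to be excluded, however unbalanced. Matrices far from all reducible ones were constructed by Herrero and Szarek~\cite{HS}, but they are far from reducible over $\C$, whereas ours must be close to having many complex components.

\subsection{Main ideas and roadmap}

\emph{A slow complex rotation.} Take a long path of two-dimensional blocks that ends in a triangle carrying a rotation by a right angle. A splitting of the plane into two lines can turn slowly along the path until it reaches the two complex eigenlines of the rotation. A real splitting cannot, because no real line is nearly invariant under the rotation. Over $\R$, the path therefore ties its two initial coordinates together, and over $\C$ it does not. This is a real, discrete form of the rank argument that excludes projections from dimension drop algebras~\cite{JS}. To bound the norm we use Kazhdan's property~(T), which was applied to operator approximation by Voiculescu~\cite{V}.

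\emph{Real parts.} The real part of a combination of the complex projectors nearly commutes with the data. As in the error-controlled method of Maehara and Murota~\cite{MMerr}, one may cut at the gaps in its spectrum. We produce enough gaps by spectral averaging and interlacing, a combination used for eigenvalue counting in random Schr\"odinger operators~\cite{CGK,HK}.

\emph{Equivalent components.} The model for (iv) is a real vector bundle whose complexification is trivial. Such a bundle of rank $r$ can have no proper nonzero subbundle over a base of dimension $r$, and this accounts for the exponent $1/r$.

Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:lower} contains the constructions for (i) and (ii), and Section~\ref{sec:upper} the matching upper bounds. Section~\ref{sec:cd} treats complete division problems, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

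\subsection{Notation and Conventions}
Throughout, $\F\in\{\R,\C\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $[X,Y]=XY-YX$. Real parts and conjugates of matrices are taken entrywise, and neither operation increases these norms. A \emph{projector} is always an orthogonal projector. Two projectors at distance less than one have the same rank.

\subsection{Core Problems and Distances to Reducibility}
Let $U_1,\dots,U_k$ be orthonormal bases of the eigenspaces of $AA^*$, including its null space. The matrices $D_j=U_j^*B$ are the \emph{row blocks} of $C=[B\mid A]$. The matrix $C$ is a \emph{core problem} exactly when $A$ and $B$ have full column rank and every row block has full row rank~\cite{HPS,HPZ}.

\begin{definition}[Splitting and Distance]\label{def:dist}
A \emph{$g$-splitting over $\F$} of a matrix $C'=[B'\mid A']$ over $\F$ consists of nonzero projectors $P_1,\dots,P_g$ on $\F^m$ and projectors $S_i=\diag(S_i^B,S_i^A)$ on $\F^d\oplus\F^n$ such that
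\[
\sum_iP_i=I,\qquad\sum_iS_i=I,\qquad P_iC'=C'S_i\quad(i=1,\dots,g).
\]
We denote by $\delta_g^{\F}(C)$ the minimum of $\|C-C'\|$ over all $C'$ that have a $g$-splitting over $\F$, and by $\delta_{g,F}^{\F}(C)$ the minimum of $\|C-C'\|_F$.
\end{definition}

In bases adapted to the projectors, a $g$-splitting is the reduced structure with $g$ components of~\cite[Def.~2.3]{YCJ}. The components need not be irreducible, and $\delta_g^{\F}$ is nondecreasing in $g$. We do not require $C'$ to be a core problem, although the complex neighbours in all our examples are core problems.

Suppose that $C'$ has a $g$-splitting, and let $X=\sum t_iP_i$ and $Y=\sum t_iS_i$ with $t_i\in[0,1]$. For $\Delta=C-C'$ we have $XC-CY=(X-\frac12I)\Delta-\Delta(Y-\frac12I)$. If $C$ is real, taking real parts gives
\begin{equation}\label{eq:basic}
\|(\re X)C-C(\re Y)\|\le\|XC-CY\|\le\|C-C'\|.
\end{equation}

We also need the following estimate of Bhatia, Davis and McIntosh~\cite{BDM}.

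\begin{lemma}\label{le:gap}
Let $X,Y$ be Hermitian and $\gamma>0$. Suppose that $u^*Zv=0$ whenever $u$ and $v$ are eigenvectors of $X$ and $Y$ whose eigenvalues differ by less than $\gamma$. Then $\|Z\|\le\frac{\pi}{2\gamma}\|XZ-ZY\|$.
\end{lemma}
\begin{proof}
For every $c>\pi/2$ there is $f\in L^1(\R)$ with $\|f\|_1\le c$ and $\int f(t)e^{\ii\omega t}\,dt=1/\omega$ for $|\omega|\ge1$; see~\cite[Ch.~VII]{Bh}. Comparing entries in eigenbases gives
$Z=\gamma^{-1}\int f(t)e^{\ii tX/\gamma}(XZ-ZY)e^{-\ii tY/\gamma}\,dt$.
\end{proof}

\section{Core Problems Far from Real Reducibility}\label{sec:lower}

We first reduce the construction of core problems to a condition on the edges of a graph. We then give a graph that satisfies the condition, and finally modify it to bound the norm.

\subsection{Rigid Networks}

\begin{definition}[Rigid Network]
A \emph{network} is a finite simple graph with a space $\R^{r_x}$, $r_x\ge1$, at each vertex $x$ and real contractions $T_{xy}=T_{yx}^T\in\R^{r_x\times r_y}$ on its edges. We identify it with the symmetric block matrix $T=(T_{xy})$, whose other blocks are zero. For $0<\eta\le1$, the network is \emph{$\eta$-rigid} if the only families of real projectors $F_x$ on $\R^{r_x}$ with
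\[
\|F_xT_{xy}-T_{xy}F_y\|<\eta\qquad\text{on every edge}
\]
are $F_x=0$ for all $x$ and $F_x=I$ for all $x$.
\end{definition}

Consider a network with vertices $1,\dots,k$, $k\ge2$, and degrees at most $\tau$, where $\tau\ge1$. Then $\|T\|\le\tau$. Put
\begin{equation}\label{eq:realize}
B=2I+T/\tau,\qquad
A=\begin{bmatrix}0\\ \diag\big((k+2)I_{r_2},\,(k+3)I_{r_3},\dots,2kI_{r_k}\big)\end{bmatrix},
\end{equation}
where the zero block has $r_1$ rows. Below, ``block diagonal'' refers to the vertices.

\begin{lemma}\label{le:realize}
The matrix $C=[B\mid A]$ in \eqref{eq:realize} is a real core problem whose row blocks have $r_1,\dots,r_k$ rows.
\begin{enumerate}
\item If the network is $\eta$-rigid, then $\delta_2^{\R}(C)\ge\eta/(17\tau)$.
\item If $T'$ is Hermitian with $\|T'\|\le\tau$, then $C'=[2I+T'/\tau\mid A]$ is a core problem. If $T'$ commutes with $g$ nonzero block diagonal projectors with sum $I$, then $C'$ has a $g$-splitting over $\C$.
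\end{enumerate}
\end{lemma}
\begin{proof}
The spectra of $B$ and $2I+T'/\tau$ lie in $[1,3]$, and $A$ has full column rank. Hence $C$ and $C'$ are core problems. For the splitting in (2), let $P_i$ be the given projectors, let $S_i^B=P_i$, and let $S_i^A$ be $P_i$ with its first block removed.

For (1), suppose that $\delta=\delta_2^{\R}(C)<\eta/(17\tau)$. By \eqref{eq:basic} there are real projectors $P\ne0,I$ and $S^A,S^B$ such that $G_A=PA-AS^A$ and $G_B=PB-BS^B$ have norm at most $\delta$.

The matrix $[P,AA^T]=G_AA^T-AG_A^T$ has norm at most $4k\delta$, and distinct eigenvalues of $AA^T$ differ by at least $2k$. By Lemma~\ref{le:gap}, the block diagonal part $P_0$ of $P$ satisfies $\|P-P_0\|\le\pi\delta$. The eigenvalues of $P_0$ are thus within $\pi\delta$ of $\{0,1\}$. Rounding them gives a real block diagonal projector $F$ with $\|F-P\|\le2\pi\delta<1$.

Next, $Z=P-S^B$ is symmetric and $ZB+BZ=G_B+G_B^T$. Evaluate this quadratic form at a dominant eigenvector of $Z$. Since $B\succeq I$, we obtain $\|Z\|\le\delta$. Therefore $[P,B]=G_B-BZ$ has norm at most $4\delta$, and
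\[
\|[F,T]\|\le\tau\|[P,B]\|+2\tau\|F-P\|\le(4+4\pi)\tau\delta<\eta .
\]
Rigidity gives $F\in\{0,I\}$. Then $P=F$, a contradiction.
\end{proof}

\subsection{Singular Values of Multiplicity Two}

\begin{lemma}\label{le:network}
Let $g\ge2$ and $m\ge9g$. There is a $\frac13$-rigid network $T$ of order $m$, with degrees at most $3$ and all $r_x\le2$, and there is a Hermitian matrix $T'$ with
\[
\|T'\|\le3,\qquad\|T-T'\|\le6\pi g/m
\]
that commutes with $g$ nonzero block diagonal projectors with sum $I$.
\end{lemma}
\begin{proof}
Let $L=\lfloor(m-g)/(2g-2)\rfloor$. Then $L\ge4$ and $L\ge m/(3g)$. Take vertices $y_1,\dots,y_g$ of dimension one, and vertices $x_{i,l}$ of dimension two for $1\le i<g$ and $1\le l\le L$. The edges are given by
\[
T_{x_{i,1},y_i}=e_1,\quad T_{x_{i,1},y_{i+1}}=e_2,\quad T_{x_{i,l},x_{i,l+1}}=I,\quad
T_{x_{i,L},x_{i,L-2}}=J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
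To reach order exactly $m$, attach to $y_1$ a path of one-dimensional vertices whose edges carry the number $1$. All degrees are at most $3$.

\emph{Rigidity over $\R$.} Let the $F_x$ satisfy the edge inequalities with $\eta=\frac13$. Fix $i$ and write $F_l=F_{x_{i,l}}$. Since $\|F_l-F_{l+1}\|<\frac13$, the $F_l$ have a common rank. The three edges of the final triangle give $\|F_L-JF_LJ^T\|<1$. A real projector $F$ of rank one on $\R^2$ satisfies $JFJ^T=I-F$, so that $\|F-JFJ^T\|=1$. Hence $F_l=c_iI$ for all $l$, with $c_i\in\{0,1\}$. The edges at $x_{i,1}$ now force $F_{y_i}=c_i=F_{y_{i+1}}$. So all $c_i$ coincide, and the attached path has the same value.

\emph{Splitting over $\C$.} Put
\[
W_l=\begin{bmatrix}\cos\theta_l&\ii\sin\theta_l\\ \ii\sin\theta_l&\cos\theta_l\end{bmatrix},\qquad
\theta_l=\frac\pi4\min\Big\{1,\frac{l-1}{L-3}\Big\}.
\]
Then $W_1=I$ and $W_L^*JW_{L-2}=\diag(-\ii,\ii)$. Obtain $T'$ from $T$ by replacing each block $T_{x_{i,l},x_{i,l+1}}$ by $W_lW_{l+1}^*$, and the opposite block by its adjoint. Then $\|T'\|\le3$ and
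\[
\|T-T'\|\le2\cdot\frac{\pi}{4(L-3)}\le\frac{2\pi}L\le\frac{6\pi g}m .
\]
Let $W$ be block diagonal, with $W_l$ at $x_{i,l}$ and $1$ elsewhere. Give colour $i$ to $y_i$, colours $i$ and $i+1$ to the two coordinates of $x_{i,l}$, and colour $1$ to the attached path. The nonzero blocks of $W^*T'W$ are $e_1$, $e_2$, $I$, $\diag(-\ii,\ii)$, $1$ and their adjoints, and they join only coordinates of the same colour. If $\Pi_i$ is the coordinate projector of colour $i$, the projectors $W\Pi_iW^*$ have the required properties.
\end{proof}

\begin{theorem}\label{thm:two}
Let $g\ge2$ and $m\ge9g$. There is a real core problem $C$ with $m$ rows, whose row blocks have at most two rows, such that
\[
\delta_{2,F}^{\R}(C)\ge\delta_2^{\R}(C)\ge\frac1{153},\qquad
\delta_g^{\C}(C)\le\frac{2\pi g}m,\qquad
\delta_{g,F}^{\C}(C)\le\frac{2\pi g}{\sqrt m}.
\]
Both upper bounds are achieved by a complex core problem with the same matrix $A$.
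\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:realize} with $\tau=3$ to the network of Lemma~\ref{le:network}, and use $\|\cdot\|\le\|\cdot\|_F\le\sqrt m\,\|\cdot\|$.
\end{proof}

\subsection{Data of Bounded Norm}
In Theorem~\ref{thm:two} the norm of $A$ grows with $m$, because $A$ has to tell all vertices apart. We now let a bounded number of orthogonal matrices do this instead.

\begin{theorem}\label{thm:bounded}
There are absolute constants $c_0,c_1>0$ with the following property. For every $g\ge2$ and $0<\varepsilon\le1$ there is a real core problem $C$ with $\|C\|\le1$, ten row blocks and at most $c_1(g/\varepsilon)\log(g/\varepsilon)$ rows, which lies within $\varepsilon$ of a complex core problem with a $g$-splitting and satisfies $\delta_2^{\R}(C)\ge c_0$.
\end{theorem}
\begin{proof}
Take $T$ and $T'$ from Lemma~\ref{le:network}, of order $m_0=\lceil9g/\varepsilon\rceil$.

\emph{Step 1: eight contractions.} The group $SL_3(\mathbb Z)$ has property~(T)~\cite{BHV}. Thus there is $\kappa$ such that $\|\xi\|^2\le\kappa\sum_{j=1}^6\|\pi(\gamma_j)\xi-\xi\|^2$ in every unitary representation $\pi$ without nonzero invariant vectors, where $\gamma_1,\dots,\gamma_6$ are the elementary generators. For a prime $p$, the group acts doubly transitively on the projective plane over $\mathbb Z/p$. The functions with sum zero therefore form an absolutely irreducible real representation of dimension $s=p^2+p$. Let $V_1,\dots,V_6$ be the orthogonal matrices of the generators. Conjugation fixes no nonzero traceless matrix, so
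\begin{equation}\label{eq:T}
\Big\|Z-\frac{\tr Z}sI\Big\|_F^2\le\kappa\sum_{j=1}^6\|[Z,V_j]\|_F^2\qquad(Z\in\R^{s\times s}).
\end{equation}
Choose the least $p$ with $s\ge8\log m_0$; then $s=O(\log m_0)$ by Bertrand's postulate. A Hamming ball of radius $s/4$ contains at most a fraction $e^{-s/8}$ of all sign vectors. We can thus assign greedily to each vertex $x$ a diagonal sign matrix $\Lambda_x$ of order $s$ so that $\|\Lambda_x-\Lambda_y\|_F^2\ge s$ for $x\ne y$. On $\R^{m_0}\otimes\R^s$ define
\[
O_j=I\otimes V_j\quad(j\le6),\qquad O_7=\bigoplus_xI_{r_x}\otimes\Lambda_x,\qquad O_8=\tfrac13T\otimes I_s .
\]

\emph{Step 2: there is an absolute constant $\eta\in(0,1)$ such that a real projector $P$ with $\|[P,O_j]\|\le\eta$ for all $j$ is $0$ or $I$.}
Let $G=\bigoplus_xG_x\otimes I_s$ be the Frobenius-orthogonal projection of $P$ onto the matrices of this form, and let $N=P-G$. Each $G_x$ is a normalized partial trace of $P_{xx}$. Hence $0\preceq G_x\preceq I$ and $\tr G=\tr P$.

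Let $Z=zI+Z_0$, with $\tr Z_0=0$, be one of the $s\times s$ blocks of $P_{xy}$. If $x=y$, the corresponding block of $N$ is $Z_0$. If $x\ne y$, it is $Z$, and
\[
|z|\sqrt s\le\|z(\Lambda_y-\Lambda_x)\|_F\le\|Z\Lambda_y-\Lambda_xZ\|_F+2\|Z_0\|_F .
\]
With $K=\max\{2,9\kappa\}$, inequality \eqref{eq:T} gives in both cases
\begin{equation}\label{eq:local}
\|N_{xy}\|_F^2\le K\sum_{j=1}^7\big\|[P,O_j]_{xy}\big\|_F^2 .
\end{equation}
Let $E_x$ be the coordinate projector of the vertex $x$, which has rank at most $2s$, and put $\rho=\sqrt{14K}\,\eta$. Summing \eqref{eq:local} over $y$ yields
$\|NE_x\|_F=\|E_xN\|_F\le\rho\sqrt s$.

Since $P^2=P$, we have $G-G^2=-N+PN+NG$. Compressing by $E_x$ gives $\|G_x-G_x^2\|\le3\rho$. So $G_x$ is within $6\rho$ of a real projector $F_x$. On an edge $xy$,
\[
\tfrac13(G_xT_{xy}-T_{xy}G_y)\otimes I_s=E_x\big([P,O_8]-NO_8+O_8N\big)E_y ,
\]
and the right side has Frobenius norm at most $(\sqrt2\eta+2\rho)\sqrt s$. Consequently
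\[
\|F_xT_{xy}-T_{xy}F_y\|\le3\sqrt2\,\eta+18\rho .
\]
Fix $\eta$ so that this bound is less than $\frac13$. By rigidity, and after replacing $P$ by $I-P$ if necessary, all $F_x$ vanish. Thus $\|G\|\le6\rho$.

It remains to exclude a projector of small positive rank. Let $\nu=\rank P$. Each $[P,O_j]$ has rank at most $2\nu$, so summing \eqref{eq:local} over all $x,y$ gives $\|N\|_F^2\le\rho^2\nu$. Therefore
\[
\nu=\|G\|_F^2+\|N\|_F^2\le\|G\|\tr G+\rho^2\nu\le(6\rho+\rho^2)\nu .
\]
As $\rho<1/54$, this forces $\nu=0$.

\emph{Step 3: ten row blocks.} Form a network with vertices $0,\dots,9$, each carrying $\R^{m_0s}$. Put $I$ on the edges $\{0,j\}$ for $1\le j\le9$, and let $O_j$ be the block in position $(j,j+1)$ for $1\le j\le8$. If projectors $F_0,\dots,F_9$ satisfy the edge inequalities with $\eta/3$, then $\|[F_0,O_j]\|<\eta$ for all $j$. By Step~2, $F_0\in\{0,I\}$, and then all $F_j$ equal $F_0$. So this network is $(\eta/3)$-rigid.

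Lemma~\ref{le:realize} with $\tau=9$ gives a core problem with $10m_0s$ rows and norm less than $21$, whose distance to real reducibility is at least $\eta/459$. If $P_1,\dots,P_g$ are the projectors of Lemma~\ref{le:network}, then each $P_i\otimes I_s$ commutes with $O_1,\dots,O_7$ and with $O_8'=\frac13T'\otimes I_s$. Place $P_i\otimes I_s$ at all ten vertices and replace $O_8$ by $O_8'$. By Lemma~\ref{le:realize}(2), this gives a complex core problem with a $g$-splitting at distance at most $\|O_8-O_8'\|\le2\pi g/m_0<\varepsilon$. Divide both problems by $21$.
\end{proof}

\section{Real Decompositions from Complex Ones}\label{sec:upper}

We now show that the examples of Section~\ref{sec:lower} are essentially the worst possible. In this section $C=[B\mid A]$ is any real matrix with $m$ rows. A \emph{gap} of a symmetric matrix is an interval between two consecutive distinct eigenvalues.

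\begin{lemma}\label{le:round}
Let $X$ and $Y=\diag(Y^B,Y^A)$ be real symmetric. If $X$ has $h-1$ gaps of length at least $\gamma$, then $\delta_h^{\R}(C)\le(2\pi/\gamma)\|XC-CY\|$.
\end{lemma}
\begin{proof}
The midpoints of these gaps divide $\R$ into $h$ half-open intervals. Let $E_a$ and $S_a$ be the corresponding spectral projectors of $X$ and $Y$. They form a real $h$-splitting of $\sum_aE_aCS_a$. The residual $Z=C-\sum_aE_aCS_a$ satisfies the hypothesis of Lemma~\ref{le:gap} with $\gamma/2$. For $D=XC-CY$, the matrix $XZ-ZY=D-\sum_aE_aDS_a$ has norm at most $2\|D\|$.
\end{proof}

\begin{remark}
Suppose that every row block has one row, and that $[B'\mid A]$ has a $2$-splitting over $\C$. Then $P_1$ commutes with $AA^T$, which has simple spectrum, so $P_1$ is real. Lemma~\ref{le:round} and \eqref{eq:basic} give $\delta_2^{\R}(C)\le2\pi\|B-B'\|$. For perturbations of $B$, the multiplicity two in Theorem~\ref{thm:two} therefore cannot be lowered.
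\end{remark}

\subsection{The First Real Splitting}

\begin{theorem}\label{thm:first}
For $3\le g\le m$,
\[
\delta_2^{\R}(C)\le\frac{26\,m}g\,\delta_g^{\C}(C),\qquad
\delta_{2,F}^{\R}(C)\le\frac{12\sqrt m}g\,\delta_{g,F}^{\C}(C).
\]
\end{theorem}
\begin{proof}
Take a nearest matrix $C'$ with a complex $g$-splitting, in the norm under consideration, and let $b_i=\rank P_i$. Suppose that $b_i<m/2$, and put $X=\re P_i$ and $Y=\re S_i$. Then $X\succeq\frac12P_i$ and $\rank X\le2b_i<m$. So $X$ has at most $2b_i$ gaps, and their lengths $\gamma_j$ sum to $\|X\|\ge\frac12$.

For the spectral norm, choose $i$ with $b_i\le m/g$. Some gap has length at least $g/(4m)$. Lemma~\ref{le:round} and \eqref{eq:basic} give the factor $8\pi m/g$.

For the Frobenius norm, let $\varepsilon_i=\|P_iC-CS_i\|_F$. Let $Z_j$ be the residual of the real $2$-splitting obtained by cutting $X$ and $Y$ at the midpoint of gap $j$. In eigenbases of $X$ and $Y$, the entry of $C$ belonging to eigenvalues $\lambda,\mu$ occurs in $Z_j$ exactly when that cut separates $\lambda$ from $\mu$. At least half of each such gap lies between $\lambda$ and $\mu$, so their lengths sum to at most $2|\lambda-\mu|$. Hence
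\[
\sum_j\gamma_j^2\|Z_j\|_F^2\le4\|XC-CY\|_F^2\le4\varepsilon_i^2 .
\]
Since $\sum_j\gamma_j^2\ge1/(8b_i)$, we get $\delta_{2,F}^{\R}(C)\le\sqrt{32b_i}\,\varepsilon_i$. Moreover,
\[
\sum_i\varepsilon_i^2=2\sum_{i\ne l}\|P_iCS_l\|_F^2\le2\|C-C'\|_F^2,
\]
so $\sum_i\sqrt{b_i}\,\varepsilon_i\le\sqrt{2m}\,\|C-C'\|_F$. As $g\ge3$, at least $g-1$ indices satisfy $b_i<m/2$. The best of them gives the factor $8\sqrt m/(g-1)\le12\sqrt m/g$.
\end{proof}

\subsection{Half of the Components}
Repeated use of Theorem~\ref{thm:first} would multiply the losses. The next theorem finds all real blocks in one step, with no assumption on the sizes of the complex ones.

\begin{theorem}\label{thm:all}
Let $g\le m$ and $2\le h\le\lceil g/2\rceil$, and put $\theta=1-2(h-1)/g$, so that $\theta\ge1/g$. Then
\[
\delta_h^{\R}(C)\le101\,\frac m\theta\log\frac e\theta\cdot\delta_g^{\C}(C).
\]
In particular, $\delta_{\lceil g/2\rceil}^{\R}(C)\le101\,mg\log(eg)\,\delta_g^{\C}(C)$.
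\end{theorem}
\begin{proof}
Take a nearest matrix with a complex $g$-splitting, and let $R_i=\re P_i$ and $\rho_i=2\rank P_i$. Then
\[
R_i\succeq0,\qquad\rank R_i\le\rho_i,\qquad\tr R_i=\rho_i/2,\qquad\sum_iR_i=I .
\]
Put $\ell=\log(e/\theta)$, $u=\theta/(8\ell)$ and $\gamma=u/(2m)$. Since $2\pi/\gamma=32\pi m\ell/\theta$, Lemma~\ref{le:round} and \eqref{eq:basic} reduce the theorem to finding $t\in[0,1]^g$ for which $X(t)=\sum t_iR_i$ has $h-1$ gaps of length at least $\gamma$.

The eigenvalues $\lambda_1(t)\le\dots\le\lambda_m(t)$ lie in $[0,1]$. They are Lipschitz in $t$ and nondecreasing in each $t_i$. At almost every $t$ they are differentiable, and $w_{ia}=\partial\lambda_a/\partial t_i$ satisfies
\[
w_{ia}\ge0,\qquad\sum_iw_{ia}=1,\qquad\sum_aw_{ia}=\rho_i/2 .
\]
The second relation holds because $\sum R_i=I$, and the third is the derivative of the trace. Cut the list of eigenvalues at all gaps of length at least $\gamma$. Let $H(t)$ be the number of resulting clusters, and $n_a$ the size of the cluster containing the index $a$. Since $1/n\ge\rho^{-1}\big(1-(1-\rho/n)_+\big)$ for all $n,\rho>0$,
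\begin{equation}\label{eq:count}
H(t)=\sum_{i,a}\frac{w_{ia}}{n_a}\ge\frac g2-\sum_i\frac1{\rho_i}\sum_aw_{ia}\Big(1-\frac{\rho_i}{n_a}\Big)_+ .
\end{equation}

Fix $i$ and all coordinates except $t_i$. Let $\lambda_a^0$ and $\lambda_a^1$ be the eigenvalues at $t_i=0$ and $t_i=1$. Interlacing gives
\begin{equation}\label{eq:interlace}
\lambda_a^0\le\lambda_a(t)\le\lambda_{a+\rho_i}^0,
\end{equation}
with $\lambda_b^0=\infty$ for $b>m$. Let $M(x)$ be the supremum of $\#\{a:\lambda_a^0\in\mathcal I\}/|\mathcal I|$ over bounded open intervals $\mathcal I\ni x$. By the Hardy--Littlewood inequality on the line, $\{M>\alpha\}$ has measure at most $2m/\alpha$. Thus $\varphi=\min\{1,\gamma M\}$, which does not depend on $t_i$, satisfies
\[
\int_0^1\varphi(x)\,dx\le\int_0^1\min\{1,u/\alpha\}\,d\alpha=u\log\frac eu .
\]
A cluster of size $n>\rho_i$ lies in an open interval of length $n\gamma$. By \eqref{eq:interlace}, this interval contains at least $n-\rho_i$ of the $\lambda_b^0$. Hence $(1-\rho_i/n_a)_+\le\varphi(\lambda_a(t))$ for every $a$, and
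\[
\int_0^1\sum_aw_{ia}\Big(1-\frac{\rho_i}{n_a}\Big)_+dt_i
\le\sum_a\int_{\lambda_a^0}^{\lambda_a^1}\varphi(x)\,dx\le\rho_i\,u\log\frac eu .
\]
The last step uses \eqref{eq:interlace} again: no point lies in more than $\rho_i$ of the intervals $(\lambda_a^0,\lambda_a^1)$.

Finally, $\log(e/u)=\ell+\log(8\ell)<4\ell$, so $u\log(e/u)<\theta/2$. Integrating \eqref{eq:count} over $[0,1]^g$ shows that the mean of $H$ exceeds $g(1-\theta)/2=h-1$. So $H(t)\ge h$ for some $t$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $g\ge3$ and $m\ge9g$. Let $K$, $K_F$ and $K'$ be the least constants such that
\[
\delta_2^{\R}\le K\delta_g^{\C},\qquad\delta_{2,F}^{\R}\le K_F\,\delta_{g,F}^{\C},\qquad\delta_{\lceil g/2\rceil}^{\R}\le K'\delta_g^{\C}
\]
for all real core problems with $m$ rows. Then
\[
\frac m{1000g}\le K\le\frac{26m}g,\qquad
\frac{\sqrt m}{1000g}\le K_F\le\frac{12\sqrt m}g,\qquad
\frac m{1000g}\le K'\le101\,mg\log(eg).
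\]
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:two}, \ref{thm:first} and~\ref{thm:all}, using $306\pi<1000$ and $\delta_{\lceil g/2\rceil}^{\R}\ge\delta_2^{\R}$.
\end{proof}

\begin{remark}
For $g=2$ no such constant $K$ exists, since the problem $\mathcal G_2$ of~\cite[Sec.~5.4]{YCJ} is reducible over $\C$ and irreducible over $\R$. For $g\ge3$, Theorem~\ref{thm:first} shows that any example as in Theorem~\ref{thm:bounded} has at least $c_0g/(26\varepsilon)$ rows. The size obtained there is thus optimal up to the logarithm.
\end{remark}

\section{Complete Division Problems}\label{sec:cd}

The strategy of~\cite{YCJ} reports mutually equivalent components as complete division problems. We use their characterization in~\cite[Thm.~4.18]{YCJ}. Row blocks $D_1,\dots,D_k$, $k\ge3$, of full row rank $r\ge2$ form a \emph{complete division problem} if and only if the graph of nonzero products $D_xD_y^*$ is connected and there are unitary matrices $W_x$ for which all $(W_xD_x)(W_yD_y)^*$ are scalar matrices. The core problem then consists of $r$ equivalent components~\cite[Sec.~5.3]{YCJ}.

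For a real core problem $C=[B\mid A]$ with $k\ge3$ row blocks of $r$ rows, let $\delta_{\rm cd}(C)$ be the infimum of $\|B-B'\|$ over the complex $B'$ for which the row blocks of $[B'\mid A]$ form a complete division problem. In this section, $c$ denotes positive constants that depend only on $r$ and may change from line to line.

\subsection{Lower Bound}

\begin{theorem}\label{thm:cdlower}
For every $r\ge2$ there are $c_r>0$ and infinitely many $k$ for which some real core problem with $k$ row blocks of $r$ rows satisfies
\[
\delta_{\rm cd}(C)\le c_rk^{-1/r},\qquad\delta_2^{\R}(C)\ge1/c_r .
\]
\end{theorem}
\begin{proof}
\emph{A bundle without subbundles.} Let $\mathcal L=U(r)/O(r)$ be the manifold of real subspaces $W\R^r\subset\C^r$ with $W$ unitary. By Borel~\cite{Bo} and Fuks~\cite{Fu}, $H^*(\mathcal L;\mathbb Z/2)$ is the exterior algebra on the Stiefel--Whitney classes $w_1,\dots,w_r$ of its tautological real bundle. In particular, $w_r$ is not a product of two classes of positive degree.

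Let $\mathcal K$ be the $r$-skeleton of a smooth triangulation of $\mathcal L$; it is connected. Restriction of cohomology to $\mathcal K$ is bijective below degree $r$ and injective in degree $r$. So $w_r$ is not such a product on $\mathcal K$ either. By the Whitney product formula, the tautological bundle over $\mathcal K$ has no subbundle of rank strictly between $0$ and $r$.

\emph{The network.} For $x\in\mathcal K$, let $\Pi_x$ be the real projector of $\C^r=\R^{2r}$ onto $x$, and use the metric $\|\Pi_x-\Pi_y\|$. For $0<t\le1/32$, take a maximal $t$-separated subset of $\mathcal K$ as the vertex set, and join vertices at distance less than $2t$. The open $t$-balls about the vertices cover $\mathcal K$, so the graph is connected. A volume comparison in the space of matrices bounds its degrees by some $\tau=\tau(r)$. Since $\mathcal K$ is a finite union of Lipschitz images of $r$-simplices, the number of vertices is $k\le ct^{-r}$. Also $k\to\infty$ as $t\to0$.

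At each vertex choose a unitary $W_x$ with $x=W_x\R^r$, and let $O_x:\R^r\to\R^{2r}$ be the real isometry that it defines. On the edges put
\[
T_{xy}=O_x^TO_y=\re(W_x^*W_y),\qquad T'_{xy}=W_x^*W_y .
\]
We have $\|\im(W_x^*W_y)\|=\|(I-\Pi_x)O_y\|<2t$, so $\|T-T'\|\le2t\tau$.

\emph{The network is $\frac14$-rigid.} Let the $F_x$ satisfy the edge inequalities, and put $G_x=O_xF_xO_x^T$. On an edge,
\[
G_x-G_y=O_x(F_xT_{xy}-T_{xy}F_y)O_y^T+G_x(\Pi_x-\Pi_y)+(\Pi_x-\Pi_y)G_y ,
\]
so $\|G_x-G_y\|<\frac14+4t$. Thus all $F_x$ have the same rank $\nu$. Take a partition of unity $(\phi_x)$ subordinate to the $t$-balls, and put $G(z)=\Pi_z\big(\sum_x\phi_x(z)G_x\big)\Pi_z$ for $z\in\mathcal K$. If $\phi_x(z)>0$, then $\|G(z)-G_x\|\le\frac14+6t<\frac12$. Hence $G(z)$ has exactly $\nu$ eigenvalues above $\frac12$ and none equal to $\frac12$. The corresponding eigenspaces form a continuous subbundle of rank $\nu$, and so $\nu\in\{0,r\}$.

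Lemma~\ref{le:realize} now gives a core problem with $\delta_2^{\R}(C)\ge1/(68\tau)$. Let $B'=2I+T'/\tau$ and $W=\bigoplus W_x$, and let $\Gamma$ be the adjacency matrix of the graph. Then
\[
WB'B'^*W^*=(2I+\Gamma/\tau)^2\otimes I_r .
\]
All blocks of this matrix are scalar, and those on the edges are nonzero. So the row blocks of $[B'\mid A]$ form a complete division problem, and $\delta_{\rm cd}(C)\le2t\le ck^{-1/r}$.
\end{proof}

\subsection{Upper Bound for Odd Multiplicity}

\begin{theorem}\label{thm:cdupper}
For every odd $r\ge3$ there is $c_r$ such that every real core problem with $k\ge3$ row blocks of $r$ rows satisfies
$\delta_2^{\R}(C)\le c_rk^{1/r}\delta_{\rm cd}(C)$.
\end{theorem}
\begin{proof}
Let $\varepsilon>\delta_{\rm cd}(C)$, and choose $B'$ and $W_x$ as in the definition, with $\|B-B'\|\le\varepsilon$. After a real orthogonal change of the rows, $AA^T$ is scalar on each of the $k$ coordinate blocks. We regard block diagonal matrices as functions of the block index $x$. For a complex $m\times m$ matrix $X$, let
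\[
\|X\|_\circ=\min_{Y=\diag(Y^B,Y^A)}\Big(\max\{\|X\|,\|Y\|\}+\frac1\varepsilon\max\{\|XC-CY\|,\|X^*C-CY^*\|\}\Big).
\]
This is a norm, and it is submultiplicative by the Leibniz rule. It is invariant under conjugation because $C$ is real.

\emph{Step 1: functions of bounded norm.} For $Z\in\C^{r\times r}$, the matrix $\hat Z=\bigoplus_xW_x^*ZW_x$ commutes with $B'B'^*$ and $AA^T$. If $M\in\{B',A\}$ has polar decomposition $M=(MM^*)^{1/2}V$, then $\hat ZM=M(V^*\hat ZV)$, and likewise for $\hat Z^*$. Therefore $\|\hat Z\|_\circ\le3\|Z\|$.

Let $\Omega=\bar W_xW_x^*$, a unitary matrix function with entries $\omega_{ab}$, and let $E_{ab}$ be the matrix units. Since $\bar W_x=\Omega W_x$ and $W_x^T=W_x^*\bar\Omega$,
\[
\sum_{l=1}^r\hat E_{la}\,\overline{\hat E_{bi}}\,\hat E_{jl}=\bar\omega_{ab}\,\omega_{ij}\,I .
\]
Hence $\|\psi I\|_\circ\le c$ for each fixed polynomial $\psi$ in the products $\bar\omega_{ab}\omega_{ij}$.

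\emph{Step 2: real vector functions.} Put $p=(r-1)/2$, which is an integer, and define
\[
z_{abi}=\det(W_x)\,\omega_{ab}^p\,W_x^*e_i\qquad(1\le a,b,i\le r).
\]
Using $\det(W_x)^2=\det\bar\Omega$, we find
\[
z_{abi}z_{a'b'j}^*=\omega_{ab}^p\bar\omega_{a'b'}^p\hat E_{ij},\qquad
z_{abi}z_{a'b'j}^T=\sum_l(\det\bar\Omega)\,\omega_{ab}^p\omega_{a'b'}^p\omega_{jl}\,\hat E_{il}.
\]
Because $2p+1=r$, every coefficient has the same degree in $\Omega$ as in $\bar\Omega$. So Step~1 applies to it. Let $f_1,\dots,f_q$, $q=2r^3$, be the real and imaginary parts of the $z_{abi}$. Then
\[
\|f_jf_l^T\|_\circ\le c,\qquad\sum_jf_jf_j^T=\beta I,\qquad\beta=\sum_{a,b}|\omega_{ab}|^{r-1}\ge r^{-p}.
\]

Let $v=\sum_j\xi_jf_j$ with independent standard real Gaussian $\xi_j$. At each $x$, the vector $v(x)\in\R^r$ is Gaussian with covariance $\beta(x)I$. So $\|v(x)\|<\alpha$ has probability at most $c\alpha^r$. By a union bound and Markov's inequality, there is a choice with $\|\xi\|\le c$ and $\|v(x)\|\ge k^{-1/r}/c$ for all $x$.

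\emph{Step 3: splitting off the lines $\R v(x)$.} Put $N_l=vf_l^T$ and $\mathbf N=[N_1,\dots,N_q]$. Then $\|N_l\|_\circ\le c$ and $\mathbf N\mathbf N^T=\bigoplus_xr\beta\,vv^T$. Thus $\mathbf N$ has rank $k<m$, and its nonzero singular values are at least $\gamma=k^{-1/r}/c$. Choose $Y_l$ attaining $\|N_l\|_\circ$. Taking real parts, we may assume that they are real. With $\mathbf Y=[Y_1,\dots,Y_q]$, the matrices
\[
\mathcal N=\begin{bmatrix}0&\mathbf N\\ \mathbf N^T&0\end{bmatrix},\qquad
\mathcal Y=\begin{bmatrix}0&\mathbf Y\\ \mathbf Y^T&0\end{bmatrix},\qquad
\mathcal C=I_{q+1}\otimes C
\]
satisfy $\|\mathcal N\mathcal C-\mathcal C\mathcal Y\|\le c\varepsilon$.

Let $\mathcal E$ and $\mathcal S$ be the spectral projectors of $\mathcal N$ and $\mathcal Y$ for $\{|\lambda|>\gamma/2\}$. The matrix $\mathcal N$ has no eigenvalue with $0<|\lambda|<\gamma$. Hence Lemma~\ref{le:gap} applies to $\mathcal E\mathcal C-\mathcal C\mathcal S$ with $\gamma/2$, and bounds its norm by $c\varepsilon/\gamma$. Its leading block is $EC-CS$, where $E\ne0,I$ projects onto the range of $\mathbf N$, and $S$ is a spectral projector of $\sum_lY_lY_l^T$. Both are real, and $S$ has the form $\diag(S^B,S^A)$. Therefore
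\[
\delta_2^{\R}(C)\le\|EC(I-S)+(I-E)CS\|=\|EC-CS\|\le ck^{1/r}\varepsilon .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:con}
For exact real data, the number of unitary components found in~\cite{YCJ} determines the number of real components within a factor of two. For inexact data it gives no dimension-free information: arbitrarily many complex components with an arbitrarily small residual are compatible with a constant distance from real reducibility. A real method that is validated against an approximate complex decomposition with $g\ge3$ blocks must be allowed a residual larger by a factor of order $m/g$ in the spectral norm, or $\sqrt m/g$ in the Frobenius norm. These factors also suffice for one real splitting.

Three questions remain. We have not determined the dependence on $g$ of the constant $K'$ in Corollary~\ref{cor:sharp}, or how far the logarithm in Theorem~\ref{thm:bounded} can be reduced. For complete division problems of even multiplicity we prove only the lower bound.

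\begin{thebibliography}{99}
\bibitem{BHV} B. Bekka, P. de la Harpe, and A. Valette, \emph{Kazhdan's Property (T)}, Cambridge University Press, 2008.
\bibitem{Bh} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.
\bibitem{BDM} R. Bhatia, C. Davis, and A. McIntosh, \emph{Perturbation of spectral subspaces and solution of linear operator equations}, Linear Algebra Appl. \textbf{52/53} (1983), 45--67.
\bibitem{BLR} J. L. Boersema, T. A. Loring, and E. Ruiz, \emph{Pictures of KK-theory for real $C^*$-algebras and almost commuting matrices}, arXiv:1210.3133.
\bibitem{Bo} A. Borel, \emph{La cohomologie mod 2 de certains espaces homog\`enes}, Comment. Math. Helv. \textbf{27} (1953), 165--197.
\bibitem{CGK} J.-M. Combes, F. Germinet, and A. Klein, \emph{Generalized eigenvalue-counting estimates for the Anderson model}, J. Stat. Phys. \textbf{135} (2009), 201--216.
\bibitem{Fu} D. B. Fuks, \emph{The Maslov--Arnold characteristic classes}, Dokl. Akad. Nauk SSSR \textbf{178} (1968), 303--306.
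\bibitem{HL} M. B. Hastings and T. A. Loring, \emph{Topological insulators and $C^*$-algebras: theory and numerical practice}, Ann. Physics \textbf{326} (2011), 1699--1759.
\bibitem{HS} D. A. Herrero and S. J. Szarek, \emph{How well can an $n\times n$ matrix be approximated by reducible ones?}, Duke Math. J. \textbf{53} (1986), 233--248.
\bibitem{HK} P. D. Hislop and M. Krishna, \emph{Eigenvalue statistics for random Schr\"odinger operators with non rank one perturbations}, Comm. Math. Phys. \textbf{340} (2015), 125--143.
\bibitem{HPSima} I. Hn\v{e}tynkov\'a, M. Ple\v{s}inger, and D. M. Sima, \emph{Solvability of the core problem with multiple right-hand sides in the TLS sense}, SIAM J. Matrix Anal. Appl. \textbf{37} (2016), 861--876.
\bibitem{HPS} I. Hn\v{e}tynkov\'a, M. Ple\v{s}inger, and Z. Strako\v{s}, \emph{The core problem within a linear approximation problem $AX\approx B$ with multiple right-hand sides}, SIAM J. Matrix Anal. Appl. \textbf{34} (2013), 917--931.
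\bibitem{HPZ} I. Hn\v{e}tynkov\'a, M. Ple\v{s}inger, and J. \v{Z}\'akov\'a, \emph{TLS formulation and core reduction for problems with structured right-hand sides}, Linear Algebra Appl. \textbf{555} (2018), 241--265.
\bibitem{JS} X. Jiang and H. Su, \emph{On a simple unital projectionless $C^*$-algebra}, Amer. J. Math. \textbf{121} (1999), 359--413.
\bibitem{LS} T. A. Loring and A. P. W. S{\o}rensen, \emph{Almost commuting unitary matrices related to time reversal}, arXiv:1107.4187.
\bibitem{MMerr} T. Maehara and K. Murota, \emph{Algorithm for error-controlled simultaneous block-diagonalization of matrices}, SIAM J. Matrix Anal. Appl. \textbf{32} (2011), 605--620.
\bibitem{MMsvd} T. Maehara and K. Murota, \emph{Simultaneous singular value decomposition}, Linear Algebra Appl. \textbf{435} (2011), 106--116.
\bibitem{PS} C. C. Paige and Z. Strako\v{s}, \emph{Core problems in linear algebraic systems}, SIAM J. Matrix Anal. Appl. \textbf{27} (2006), 861--875.
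\bibitem{V} D. Voiculescu, \emph{Property T and approximation of operators}, Bull. London Math. Soc. \textbf{22} (1990), 25--30.
\bibitem{YCJ} S. Yu, B. Carpentieri, and Y.-F. Jing, \emph{Unitary-invariant decomposition of reducible total least squares core problems}, arXiv:2605.08091, 2026.
\bibitem{YJ} S. Yu and Y. Jing, \emph{Possible reduced structure of the core problem within the total least square problem}, SIAM J. Matrix Anal. Appl. \textbf{46} (2025), 1616--1639.
\end{thebibliography}

\end{document}
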